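# Hereditary discrepancy nearly determines the approximability of system-wide diversity at large thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender may want each item to reach a prescribed number of users of each type. Antikacioglu, Bajpai and Ravi showed that their objective for this task can be optimized exactly when types and item categories are disjoint, and is NP-hard in general. We study its approximability for each fixed taxonomy of $p$ user types. We assume disjoint item categories and item thresholds that are either zero or at least $\ell$; lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. (1) Laminar taxonomies can be solved exactly. (2) For **every** other taxonomy $M$ and every $\ell\ge p^2$, the best approximation ratio in randomized polynomial time is $1-p^{\pm o(1)}\operatorname{herdisc}(M)/\ell$, where herdisc is the hereditary discrepancy. (3) Over all taxonomies with at most $d\ge2$ types per user, the best ratio is $1-\Theta(\sqrt{\min(d,\ell)}/\ell)$, for every $\ell\ge1$. The main work is the lower bound in (2), which extracts a hardness gadget from an arbitrary matrix of large discrepancy.

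## 1. Introduction

A platform that wants feedback on an item has reason to show it to many kinds of users. Antikacioglu, Bajpai and Ravi [1] model this by giving each item a threshold for each user type, and rewarding exposure up to that threshold. Adding relevance and a similar reward for the categories seen by each user gives their MAX-$TDiv$ problem. They solve the disjoint case by minimum cost flow and use submodularity to approximate the overlapping case.

Two considerations suggest looking more closely at the overlapping case. First, thresholds may be large, since an item can reach many users. Rounding errors then matter less, and ratios close to one become possible.

Second, a platform usually has a single taxonomy. Its types might be demographic attributes, their intersections, or regions of an embedding space. Users and items change while these definitions stay fixed. A hardness proof that designs its own types says little about such a platform.

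We therefore ask how much of the optimum an efficient algorithm must lose on a given taxonomy. For large thresholds and disjoint categories, we answer this for all taxonomies, up to a factor subpolynomial in the number of types. The answer is given by hereditary discrepancy. It is familiar that this quantity controls the rounding of linear programs. We show that it also limits all other polynomial-time algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2. Related Work and Contributions

### 2.1 Submodularity and Multi-Coverage

MAX-$TDiv$ maximizes a monotone submodular function over a partition matroid, so it has a $(1-1/e)$-approximation [6]. In [1] this ratio is attributed to the greedy algorithm, which does not attain it (Remark 3.3).

For coverage with threshold $\ell$, Barman, Fawzi, Ghoshal and Gürpınar [4] obtain the ratio $1-\ell^\ell e^{-\ell}/\ell!=1-\Theta(1/\sqrt\ell)$. Barman, Fawzi and Fermé [3] prove matching NP-hardness, using set systems built by the reduction. For a fixed non-laminar taxonomy, we show that the loss has order $1/\ell$ instead, and we nearly determine its coefficient.

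### 2.2 Matchings with Classes

Laminarity is a known boundary for exact algorithms with class quotas. Huang [11] establishes this for stable matchings, and Nasre, Nimbhorkar and Pulath [14] prove related results for rank-maximal and popular matchings. Our concern is the size of the unavoidable loss beyond this boundary.

### 2.3 Discrepancy

Lovász, Spencer and Vesztergombi [12] relate hereditary discrepancy to rounding and to determinants. Matoušek, Nikolov and Talwar [13] relate it to the factorization norm $\gamma_2$. Our algorithm combines known tools: the bit-by-bit rounding of [12], the Gram–Schmidt walk [2], and the augmented vectors of Harshaw, Sävje, Spielman and Zhang [10].

The closest hardness result is due to Charikar, Newman and Nikolov [7]. They compose a constraint satisfaction problem with a Hadamard matrix to separate discrepancy zero from discrepancy $\Omega(\sqrt n)$. We borrow their idea of amplifying a gap across many copies of an instance. They are free to choose the matrix and the linear dependencies among its columns, whereas we must find both inside a prescribed taxonomy. One step of our proof adapts the random selection and decoupling method of Bourgain and Tzafriri [5].

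### 2.4 Summary of Contributions

Categories are disjoint, nonzero item thresholds are at least $\ell$, and lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

1. We give an algorithm with ratio $1-O(\min(\gamma_2(M),\sqrt\ell)/\ell)$ for every taxonomy $M$ (Theorem 3.2).
2. With at most $d\ge2$ types per user, we show that the optimal loss is $\Theta(\sqrt{\min(d,\ell)}/\ell)$. The hard instances have at most $d$ types in total (Theorem 4.4).
3. Our main result is that, for every non-laminar taxonomy with $p$ types and every $\ell\ge p^2$, the loss of our algorithm is optimal up to a factor $2^{O(\sqrt{\log p\,\log\log 2p})}$ (Theorem 5.4).

## 3. Algorithms for a Fixed Taxonomy

Let $G=(L\cup R,E)$ be a bipartite graph of candidate recommendations between users $L$ and items $R$. For $H\subseteq E$, let $\delta^H_u(a)$ count the neighbors of user $u$ in category $a$. Let $\delta^H_v(i)$ count the neighbors of item $v$ that have type $i$; we call this a *load*.

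> **MAX-$TDiv$** [1]
>
> **Input:** The graph $G$, categories, types, integer display constraints $c_u$, integer thresholds $\rho_u(a)$ and $\lambda_v(i)$, edge relevances, and weights $\beta,\mu$. All numbers are nonnegative.
>
> **Output:** A subgraph $H$ with at most $c_u$ edges at each user $u$ that maximizes
> $$F(H)=rel(H)+\beta\sum_{u,a}\min(\rho_u(a),\delta_u^H(a))+\mu\sum_{v,i}\min(\lambda_v(i),\delta_v^H(i)).$$

A *taxonomy* is a nonzero 0/1 matrix $M$ with $p\ge2$ rows. The rows are the types. The columns are the *profiles*, meaning the combinations of types that a user may have. The taxonomy is *laminar* if the supports of any two rows are nested or disjoint.

In an *$(M,\ell)$-instance*, each user's profile is a column of $M$, each $\lambda_v(i)$ is zero or at least $\ell$, and the categories are disjoint. Define $\operatorname{loss}(M,\ell)$ as the infimum of all $\eta\ge0$ for which some randomized polynomial-time algorithm has expected value at least $(1-\eta)\mathrm{OPT}$ on every such instance.

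We use the following matrix parameters.

- $\operatorname{herdisc}(A)=\max_J\min_{x\in\{\pm1\}^J}\|A_Jx\|_\infty$, where $J$ ranges over sets of columns.
- $\operatorname{detlb}(A)$ is the maximum of $|\det B|^{1/k}$ over all $k$ and all $k\times k$ submatrices $B$.
- $\gamma_2(A)$ is the least $\gamma$ such that $A=BC$, where the rows of $B$ have Euclidean norm at most $\gamma$ and the columns of $C$ have norm at most 1.

**Fact A** (see [13]). The function $\gamma_2$ is a norm, does not increase on passing to submatrices, and can be computed by semidefinite programming. For an $m\times n$ matrix, the sum $\|A\|_*$ of the singular values is at most $\gamma_2(A)\sqrt{mn}$. If $m\le p$, then
$$\operatorname{detlb}(A)\le\gamma_2(A)\le O(\log p)\operatorname{detlb}(A),\qquad \frac{\gamma_2(A)}{O(\log p)}\le\operatorname{herdisc}(A)\le O(\sqrt{\log p})\,\gamma_2(A).$$

Logarithms are binary, and all implicit constants are absolute.

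### 3.1 Laminar Types

**Proposition 3.1.** If $M$ is laminar, then $(M,\ell)$-instances can be solved exactly in polynomial time.

*Proof.* We extend the network of [1]. Since $F$ is monotone, give user $u$ a supply of $\min(c_u,\deg u)$. Join $u$ to a node $(u,a)$ for each category by two arcs: one with capacity $\rho_u(a)$ and cost $-\beta$, and one free and uncapacitated.

For each item $v$, arrange the types by inclusion in a tree rooted at $v$. Join type $i$ to its parent by an arc with capacity $\lambda_v(i)$ and cost $-\mu$, and by a free uncapacitated arc. Each root drains to the sink.

An edge $uv$ with $v$ in category $a$ becomes a unit arc of cost $-rel(u,v)$. It runs from $(u,a)$ to the lowest type of $u$ in the tree of $v$, or to the root if $u$ has no type. The cheapest integral flow using the edge set $H$ costs $-F(H)$. ∎

### 3.2 Rounding

**Fact B** (Gram–Schmidt walk [2]). Given vectors $v_g$ of norm at most 1, one can sample signs $\chi_g$ in polynomial time so that $\mathbb E\langle a,\sum_g\chi_gv_g\rangle^2=O(\|a\|_2^2)$ for every vector $a$.

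Multiplying all the signs by one random sign also ensures $\mathbb E\chi_g=0$.

**Theorem 3.2.** There is a randomized algorithm, polynomial in the sizes of $M$ and the instance, with expected ratio $1-O(\min(\gamma_2(M),\sqrt\ell)/\ell)$ on $(M,\ell)$-instances.

*Proof.* Write $\gamma=\gamma_2(M)\ge1$, and delete users with $c_u=0$. Extend $F$ to $x\in[0,1]^E$ by using fractional counts, and maximize it under the display constraints by linear programming. Round each coordinate down to a multiple of $2^{-J}$, where $J=\lceil\log(\ell|E|)\rceil$. The slope of $F$ in $x_e$ is at most $F(\{e\})\le \mathrm{OPT}$, so this costs at most $\mathrm{OPT}/\ell$.

Let $A$ be the matrix mapping $x$ to the loads. It is block diagonal, and the columns of each block are columns of $M$. We can therefore write $A=BC$, with rows of $B$ of norm $O(\gamma)$ and columns of $C$ of norm at most 1.

For $j=J,\dots,1$, call an edge *odd* if $2^jx_e$ is odd. At each user, pair odd edges within categories as far as possible. Then pair the remaining odd edges, leaving at most one single edge. A pair $e,f$ defines the direction $g=\mathbf 1_e-\mathbf 1_f$, and a single edge defines $g=\mathbf 1_e$. Apply Fact B to the vectors $(Cg,g)/\sqrt6$, and add $2^{-j}\sum_g\chi_gg$ to $x$. This process is a martingale ending in $\{0,1\}^E$.

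Let $Q$ be the set of all edges at a user, or those from a user to one category. The sum $x(Q)$ changes only when $2^jx(Q)$ is odd, and then by $\pm2^{-j}$. It therefore stays between the floor and the ceiling of its initial value. So the output is feasible, and the first two terms of $F$ are preserved in expectation.

Now fix a load, given by row $i$ of $A$. Let $y$ be its initial value, $D$ its final value, and $\lambda\ge\ell$ its threshold. In Fact B, first take $a=(B_i,0)$. Then take $a=(0,A_i')$, where $A_i'$ is the restriction of the row to the odd edges; its squared norm is at most $2^j$ times the current load. These two choices show that step $j$ contributes variance $O(\min(4^{-j}\gamma^2,2^{-j}y))$. Hence $\operatorname{Var}D=O(\min(\gamma^2,y))$. Since $\mathbb ED=y$,
$$\min(\lambda,y)-\mathbb E\min(\lambda,D)\le\mathbb E\big(|D-y|-|y-\lambda|\big)^+\le\min\left(\sqrt{\operatorname{Var}D},\ \frac{\operatorname{Var}D}{|y-\lambda|}\right).$$
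If $\lambda/2<y<2\lambda$, the first bound is $O(\min(\gamma,\sqrt\lambda))$. Otherwise the second is $O(\min(\lambda,y)/\lambda)$. In both cases we lose an $O(\min(\gamma,\sqrt\ell)/\ell)$ fraction of $\min(\lambda,y)$. ∎

**Remark 3.3.** Large thresholds do not help the greedy algorithm of [1]. Take one type, $\beta=0$, $\mu=1$, unit display constraints, and two items $v,v'$ with threshold $\ell$. Let $\ell$ users be adjacent only to $v$, and let $\ell$ others be adjacent to both items. Give the edges from the latter users to $v$ a small relevance $\eta>0$, and all other edges relevance zero. Greedy obtains $(1+\eta)\ell$, while the optimum is $2\ell$.

## 4. Overlapping Types

From now on we assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We reduce from bounded 3-dimensional matching.

**Fact C** (Petrank [15]). There is a constant $\theta\in(0,1/60)$ for which the following problem is NP-hard. Given a family $\mathcal T$ of triples covering a ground set, distinguish between two cases:

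- some subfamily partitions the ground set;
- every subfamily of disjoint triples leaves at least $60\theta|\mathcal T|$ elements uncovered.

The gap can be stated in terms of $|\mathcal T|$ because each element lies in a bounded number of triples.

### 4.1 Splitters

Let $K$ be a submatrix of $M$. We extend vectors by zeros as needed, and write $|w|$ for the size of the support of $w$. For a set $Y$ of columns, define
$$\operatorname{dist}(w,Y)=\min\{\|K(w+y)\|_1:\ y\in\mathbb Z^Y,\ \|y\|_\infty\le p\}.$$

**Definition 4.1.** A *$\Delta$-splitter* in $K$ consists of disjoint column sets $X\neq\emptyset$, $Y_1$, $Y_2$ and an integer vector $z$ on their union. We require $z_j=\pm1$ for $j\in X$, $\|z\|_\infty\le p$, and:

1. $\|Kz\|_1\le\theta\Delta$;
2. $\operatorname{dist}(w,Y_1)\ge\Delta$ and $\operatorname{dist}(w,Y_2)\ge\Delta$ for every $w\in\{0,\pm1\}^X$ with $|w|\ge\theta|X|$.

Thus $Y_1$ and $Y_2$ together nearly cancel a signed sum of $X$, but neither can cancel a substantial part of it alone. Write $z=z^+-z^-$ for the decomposition into positive and negative parts, and $M_S$ for the restriction of $M$ to a row set $S$.

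**Lemma 4.2.** Let $K$ have a $\Delta$-splitter and row set $S$, with $|S|=n$. Suppose there is a nonnegative integer vector $\pi$ such that all entries of $M_S(\pi+z^+)$ and $M_S(\pi+z^-)$ lie in $[\ell,4\ell]$. Then
$$\operatorname{loss}(M,\ell)\ge\frac{\theta\Delta}{24n\ell}.$$

*Proof.* **Construction.** Use one category, zero relevances, $\beta=0$ and $\mu=1$. For each triple $\tau$, create a cycle of six items $(\tau,a)$ with $a\in\mathbb Z_6$. The item $v=(\tau,a)$ has sign $s_v=(-1)^a$. If $\tau=\{e_0,e_1,e_2\}$, we call $(\tau,2b)$ an *even port* of $e_b$, and $(\tau,2b+1)$ an *odd port* of $e_b$. Label the six links of the cycle alternately by $Y_1$ and $Y_2$. There are three kinds of users.

- For each link and each column $j$ in its label, create $|z_j|$ users with profile $j$. They are adjacent to the two ends of the link and have display constraint 1.
- For each element $e$, column $j\in X$ and sign $s$, create one user with profile $j$, adjacent to all ports of $e$ with sign $s$. Its display constraint is 1 if $sz_j=1$, and one less than its degree otherwise.
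- For each item $v$ and each column $j$ of $M$, create $\pi_j$ users with profile $j$. They are adjacent only to $v$ and have display constraint 1.

Set $\lambda_v=M_S(\pi+(s_vz)^-)$ on the types in $S$, and set all other thresholds to zero. This is an $(M,\ell)$-instance. The sum $W$ of its thresholds is at most $24n\ell|\mathcal T|$.

**States.** By monotonicity, it suffices to consider solutions that fill every display constraint. Write the vector counting the users of each profile shown item $v$ as
$$\pi+(s_vz)^-+s_v\xi_v.$$
The families $(\xi_v)$ that arise are exactly the integer families with these properties:

- (a) each $\xi_{v,j}$ lies between $0$ and $z_j$;
- (b) the two ends of a link agree on the columns in its label;
- (c) for each element and each $j\in X$, exactly one even port and exactly one odd port have $\xi_{v,j}\ne0$.

These properties give $\sum_vs_v\xi_v=0$. The loads of $v$ on $S$ are $\lambda_v+s_vK\xi_v$. Using $\min(\lambda,\lambda+x)=\lambda+(x-|x|)/2$, we obtain
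$$F(H)=W-\tfrac12\sum_v\|K\xi_v\|_1.\tag{1}$$

**Completeness.** Given a partition into triples, set $\xi_v=z$ on the cycles of the chosen triples and $\xi_v=0$ elsewhere. By (1), $\mathrm{OPT}\ge W-3\theta\Delta|\mathcal T|$.

**Soundness.** Suppose we are in the second case of Fact C, and consider any solution. Call a triple *clean* if all six of its items have $\|K\xi_v\|_1<\Delta/2$. Let $f$ be the number of triples that are not clean.

Consider a link $vv'$ of a clean triple, labeled $Y_1$. By (a) and (b), $\xi_v-\xi_{v'}=w+y$, where $w\in\{0,\pm1\}^X$, $y\in\mathbb Z^{Y_2}$ and $\|y\|_\infty\le p$. Since $\|K(w+y)\|_1<\Delta$, the definition of a splitter gives $|w|<\theta|X|$. The same holds for links labeled $Y_2$.

Four links connect the three even ports of a triple. By averaging, there is a column $j\in X$ on which the even ports disagree in at most $4\theta|\mathcal T|$ clean triples.

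Select the triples whose three even ports are all nonzero in coordinate $j$. They are disjoint by (c). Each uncovered element has its nonzero even port in a triple whose even ports disagree. Hence
$$60\theta|\mathcal T|\le3(f+4\theta|\mathcal T|),$$
so $f\ge16\theta|\mathcal T|$. By (1), $F(H)\le W-4\theta\Delta|\mathcal T|$.

The two cases differ by $\theta\Delta|\mathcal T|\ge W\theta\Delta/(24n\ell)$, and $\mathrm{OPT}\le W$. By Markov's inequality and repetition, an algorithm with smaller loss than claimed would distinguish them. ∎

**Corollary 4.3.** If $M$ is not laminar, then $\operatorname{loss}(M,\ell)\ge\theta/(48\ell)$ for all $\ell\ge1$.

*Proof.* Up to reordering, $M$ contains
$$K=\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix}.$$
Take its three columns as $X,Y_1,Y_2$. Then $z=(1,-1,-1)$ gives a 1-splitter. Let $\pi$ consist of $\ell-1$ copies of the first column, and apply Lemma 4.2. ∎

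### 4.2 Bounded Overlap

**Theorem 4.4.** Let $d\ge2$ and $\ell\ge1$. Consider instances with disjoint categories, at most $d$ types per user, and nonzero item thresholds at least $\ell$. The best ratio achievable in randomized polynomial time is
$$1-\Theta\left(\frac{\sqrt{\min(d,\ell)}}{\ell}\right).$$
The hardness holds with at most $d$ types in total and all item thresholds equal to $\ell$.

*Proof.* The factorization $M=(\sqrt d\,I)(M/\sqrt d)$ shows that $\gamma_2(M)\le\sqrt d$, so Theorem 3.2 gives the algorithm. If $\min(d,\ell)<20$, the two-row matrix in Corollary 4.3 gives the hardness.

Otherwise let $m=\lfloor\min(d,\ell)/20\rfloor$, and let $K_0$ be a uniformly random $10m\times m$ matrix of zeros and ones. Fix a nonzero $w\in\{0,\pm1\}^m$. Each entry of $K_0w$ is a shifted binomial variable whose atoms have probability at most $\min(1/2,1/\sqrt{|w|})$. Its absolute value is therefore at least $\sqrt{|w|}/8$ with probability at least $1/2$.

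By Hoeffding's inequality, at least a quarter of the entries are this large, except with probability $e^{-5m/4}<3^{-m}$. So we can fix $K_0$ with $\|K_0w\|_1=\Omega(m^{3/2})$ whenever $|w|\ge\theta m$. Put
$$K=\begin{pmatrix}K_0&K_0&0\\K_0&0&K_0\end{pmatrix},\qquad z=(\mathbf 1,-\mathbf 1,-\mathbf 1).$$
The three column blocks form an $\Omega(m^{3/2})$-splitter on $n=20m\le d$ rows.

Let $M$ consist of $K$ and all unit columns. The vector $Kz^+=Kz^-$ has entries at most $m\le\ell$. We can thus choose $\pi$ on the unit columns to make every threshold equal to $\ell$. Lemma 4.2 gives loss $\Omega(\sqrt m/\ell)$. ∎

The experiments in [1] treat age, gender and occupation one at a time. Using all three together gives $d=3$. By Theorem 3.2 and Corollary 4.3, the loss for that taxonomy is $\Theta(1/\ell)$.

## 5. Arbitrary Taxonomies

We now find a splitter in any matrix of large discrepancy. The plan is to choose a set $Y$ of columns that generates all the others, and divide it into small classes. We then choose $X$ so that no single class can cancel much of $X$. If we halve $Y$ repeatedly, the ability to cancel must disappear at some step, and that step gives a splitter.

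Let $\Lambda=\max(\Lambda_0,\lceil\log(p+1)\rceil)$, where $\Lambda_0$ is a sufficiently large absolute constant. Set
$$\varepsilon=\sqrt{\log\Lambda/\Lambda},\qquad t=\big\lceil4\sqrt{\Lambda\log\Lambda}\big\rceil,\qquad T=2^t,\qquad \zeta=\theta^t=T^{-O(1)}.$$
Then $T\ge T^\varepsilon\ge\Lambda^4$ and $p^\varepsilon\le T$.

Until Theorem 5.4, fix a submatrix $A_0$ of $M$ with at most $p$ columns and $\operatorname{detlb}(A_0)\ge T^{C_0}$. Here $C_0$ is another sufficiently large absolute constant.

### 5.1 Choosing the Rows

Let $D_k$ be the maximum of $|\det B|^{1/k}$ over the $k\times k$ submatrices of $A_0$. Choose $N$ to maximize $D_N/N^\varepsilon$. Put $h=D_N$, and let $A$ be an $N\times N$ submatrix with $|\det A|=h^N$.

We have $D_k\le h(k/N)^\varepsilon$ for every $k$. By Fact A,
$$h\ge\frac{\operatorname{detlb}(A_0)}{T},\qquad\gamma_2(A)=O(\Lambda h),\qquad\gamma_2(A_J)=O(h/\Lambda^3)\ \text{ if }|J|\le N/T,\tag{2}$$
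where $J$ is a set of columns. Since the entries are zeros and ones, Hadamard's inequality gives $N\ge h^2\ge T^{2C_0-2}$. Set
$$k=\left\lfloor\frac N{4T}\right\rfloor,\qquad r=\left\lfloor\frac{k}{4\Lambda}\right\rfloor\ge\frac N{20T\Lambda},\qquad b=\frac hT.$$

We will discard most rows while keeping the columns spread out. We use the following result, which sharpens earlier work on volume sampling [8].

**Fact D** (Guruswami and Sinop [9]). Suppose a matrix is within squared Frobenius distance $D$ of a matrix of rank at most $q$. Then some subspace spanned by at most $2q$ of its rows has total squared distance at most $2D$ from its rows.

**Lemma 5.1.** The matrix $A$ has a submatrix $K$ with $n\le N/(50\Lambda^2)$ rows and at least $N/2$ columns that has the following property. For every subspace of $\mathbb R^n$ of dimension at most $2r$, fewer than $k$ columns of $K$ lie within Euclidean distance $b$ of it.

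*Proof.* **Columns.** Let $\operatorname{vol}(J)=\det(A_J^{\mathsf T}A_J)^{1/2}$. Delete a maximal family of disjoint $k$-sets of columns with volume less than $(h/4)^k$. Suppose $N'$ columns are deleted. By Cauchy–Binet, the remaining columns have volume at most $2^{N/2}h^{N-N'}$. Volume is submultiplicative, so
$$h^N\le(h/4)^{N'}\,2^{N/2}\,h^{N-N'}.$$
This gives $N'\le N/4$. Let $Q$ be the set of remaining columns. Every $k$-set in $Q$ has volume at least $(h/4)^k$.

**Rows.** Consider pairs $(J,U)$, where $J\subseteq Q$ has size $k$ and $U\subseteq\mathbb R^J$ is spanned by at most $4r$ rows of $A_J$. There are at most $2^{2k\Lambda}$ such pairs. Call a row of $A_J$ *far* if its distance from $U$ exceeds $2b$.

Put each row in $S$ independently with probability $1/(100\Lambda^2)$, and let $s=1600k\Lambda^3$. If a pair has more than $s$ far rows, a Chernoff bound shows that $S$ contains more than $k$ of them, except with probability $e^{-2k\Lambda}$. By a union bound and Markov's inequality, we can fix $S$ for which this holds for all pairs and $|S|\le N/(50\Lambda^2)$. Let $K=A_{S,Q}$.

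**Verification.** Suppose a set $J$ of $k$ columns of $K$ lies within distance $b$ of a subspace of dimension at most $2r$. Fact D gives a pair $(J,U)$ for which the rows in $S$ have total squared distance at most $2kb^2$ from $U$. Fewer than $k$ of these rows are far, so $A_J$ has at most $s$ far rows.

Let $P$ be the orthogonal projection onto $U^\perp$. We bound the far rows using (2) and Fact A, and the other rows using the Frobenius norm:
$$\|A_JP\|_*\le O(h/\Lambda^3)\sqrt{sk}+2b\sqrt{Nk}=O(\Lambda^{-3/2}+T^{-1/2})\,kh\le kh/20.$$
The matrix $A_J-A_JP$ has rank at most $4r$. Hence the smallest $k-4r\ge k/2$ singular values of $A_J$ have mean at most $h/10$. The other singular values are at most $N$. By the AM–GM inequality,
$$\operatorname{vol}(J)\le N^{4r}(h/10)^{k-4r}\le2^k(h/10)^k<(h/4)^k.$$
This contradicts the choice of $Q$. ∎

### 5.2 Choosing the Columns

Let $Y$ be a maximal set of columns of $K$ whose subset sums are all distinct. Then $2^{|Y|}\le(p+1)^n$, so $|Y|\le N/(50\Lambda)$. By maximality, every column of $K$ is a combination of the columns in $Y$ with coefficients in $\{0,\pm1\}$.

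Divide $Y$ into $T$ classes $Y^1,\dots,Y^T$ of size at most $r$. Let $V_a$ be the span of the columns in $Y^a$ and the top $r$ left singular vectors of $K$. Let $P_a$ be the orthogonal projection onto $V_a^\perp$. By (2) and Fact A,
$$\|P_aK\|_{\mathrm{op}}\le\|K\|_*/r=O(\Lambda^2Th)\le\kappa b,\qquad\text{where }\kappa=T^3.\tag{3}$$

Let $Z$ be the set of columns at distance more than $b$ from every $V_a$. It is disjoint from $Y$. Lemma 5.1 gives $|Z|\ge N/2-Tk\ge N/4$.

**Lemma 5.2.** There are a nonempty set $X\subseteq Z$ and a number $\Delta_*\ge Nh/T^{O(1)}$ such that
$$\|Kw-v\|_1\ge\Delta_*$$
for all $a$, all $v\in V_a$, and all $w\in\{0,\pm1\}^X$ with $|w|\ge\zeta|X|$.

*Proof.* Put each element of $Z$ in $X$ independently with probability $\alpha=\zeta^8/T^{21}$. Set
$$m_0=\frac{\zeta\alpha|Z|}2,\qquad\Delta_*=\frac{bm_0}{16\kappa\Lambda}\ge\frac{Nh}{T^{O(1)}}.$$
Our choice of $C_0$ ensures $m_0\ge2$. With probability at least $3/4$ we have $|X|\ge\alpha|Z|/2$, that is, $\zeta|X|\ge m_0$.

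Suppose that $w\in\{0,\pm1\}^X$ has $m=|w|\ge m_0$, and that $Kw=v+e$ with $v\in V_a$ and $\|e\|_1<\Delta_*$. We show that this forces an unlikely event.

**Removing large errors.** Let $I$ be the set of rows with $|e_i|>\Delta_*\Lambda/m_0$, so $|I|\le m_0/\Lambda$. Let $u_j$ be the projection of column $j$ of $K$ onto $(V_a+\mathbb R^I)^\perp$, and let $U$ be the matrix with columns $u_j$. Then
$$\|U\|_{\mathrm{op}}\le\kappa b,\qquad\|Uw\|_2^2\le\sum_{i\notin I}e_i^2\le\frac{\Delta_*^2\Lambda}{m_0}.$$
It follows that $\|U^{\mathsf T}Uw\|_2^2\le b^4m_0/256$. Hence at least $m/2$ indices $j$ in the support of $w$ satisfy
$$|\langle u_j,Uw\rangle|\le b^2/8.\tag{4}$$

Call $j\in Z$ *short* if $\|u_j\|_2<b/2$. The space $(V_a+\mathbb R^I)\cap V_a^\perp$ has dimension at most $|I|$. By (3), the projections of all columns of $K$ onto it have total squared norm at most $|I|\kappa^2b^2$. Each short index contributes at least $3b^2/4$, so there are at most $2\kappa^2m$ short indices.

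**Predicting part of the support.** For any $w'\in\{0,\pm1\}^Z$ with $|w'|\le m$, define
$$C(a,I,w')=\{j\in Z\setminus\operatorname{supp}w':\ j\text{ is short, or }|\langle u_j,Uw'\rangle|\ge b^2/16\}.$$
This set depends only on $a$, $I$ and $w'$. Since $\|U^{\mathsf T}Uw'\|_2^2\le\kappa^4b^4m$, its size is at most $258\kappa^4m$.

Now obtain $w'$ from $w$ by deleting each nonzero coordinate independently with probability $1/2$. Let $j\in\operatorname{supp}w$ satisfy (4), and condition on its deletion. If $j$ is short, it belongs to $C(a,I,w')$. Otherwise (4) gives
$$|\langle u_j,U(w-w_j\mathbf 1_j)\rangle|\ge b^2/8.$$
The vectors $w'$ and $w-w_j\mathbf 1_j-w'$ have the same conditional distribution. So $j$ belongs to $C(a,I,w')$ with conditional probability at least $1/2$. Taking expectations, we find a vector $w'$ with
$$|w'|\le m,\qquad\operatorname{supp}w'\subseteq X,\qquad|X\cap C(a,I,w')|\ge m/8.\tag{5}$$

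**Union bound.** Fix $m\ge m_0$. There are $T$ choices of $a$ and at most $(n+1)^{m_0/\Lambda}\le2^m$ choices of $I$. Since $2\alpha|Z|\le4m/\zeta$,
$$\sum_{|w'|\le m}\Pr[\operatorname{supp}w'\subseteq X]\le\sum_{i\le m}\frac{(2\alpha|Z|)^i}{i!}\le(4e/\zeta)^m.$$
For fixed $a,I,w'$, the last event in (5) is independent of the event $\operatorname{supp}w'\subseteq X$. Its probability is at most
$$(8e\cdot258\,\kappa^4\alpha)^{m/8}\le(T^{13}\alpha)^{m/8}=(\zeta/T)^m.$$
Thus (5) holds for some $m,a,I,w'$ with probability at most $\sum_{m\ge2}T(8e/T)^m<1/4$. Some choice of $X$ therefore has all the required properties. ∎

### 5.3 The Lower Bound

**Proposition 5.3.** The matrix $K$ has a $\Delta$-splitter with $\Delta/n\ge\operatorname{detlb}(A_0)/T^{O(1)}$.

*Proof.* Place the classes $Y^a$ at the leaves of a complete binary tree of depth $t$. Identify each node with the union of the classes below it. Call a node $Y'$ at depth $i$ *cancelling* if some $w\in\{0,\pm1\}^X$ satisfies
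$$|w|\ge\theta^i|X|,\qquad\operatorname{dist}(w,Y')<\theta^{t-i}\Delta_*.$$

Each of the at most $p$ columns in $X$ is a $\{0,\pm1\}$-combination of $Y$. So $\operatorname{dist}(\mathbf 1_X,Y)=0$, and the root is cancelling. By Lemma 5.2, no leaf is cancelling. Hence some cancelling node, at a depth $i<t$, has two children $Y_1,Y_2$ that are not cancelling.

Let $w$ be its witness, and let $y$ attain $\operatorname{dist}(w,Y_1\cup Y_2)$. Take the sets $\operatorname{supp}w,Y_1,Y_2$, the vector $z=w+y$, and $\Delta=\theta^{t-i-1}\Delta_*$. Condition 1 of Definition 4.1 holds because the node is cancelling. Condition 2 holds because its children are not.

Finally, $\Delta\ge\zeta\Delta_*\ge Nh/T^{O(1)}$ and $n\le N$. The claim follows from (2). ∎

**Theorem 5.4.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C$ such that, for every non-laminar taxonomy $M$ with $p$ types and every $\ell\ge p^2$,
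$$2^{-C\sqrt{\log p\,\log\log2p}}\cdot\frac{\gamma_2(M)}{\ell}\ \le\ \operatorname{loss}(M,\ell)\ \le\ C\cdot\frac{\gamma_2(M)}\ell.$$
In particular, $\operatorname{loss}(M,\ell)=p^{\pm o(1)}\operatorname{herdisc}(M)/\ell$.

*Proof.* The upper bound is Theorem 3.2. For the lower bound, we first find rows whose loads can be raised at comparable rates.

Take a square submatrix attaining $\operatorname{detlb}(M)$. It has at most $p$ columns, and its row sums lie in $[1,p]$. By Fact A, its $\gamma_2$ norm is $\Omega(\gamma_2(M)/\Lambda)$. Divide its rows into at most $\Lambda$ groups according to the dyadic interval containing their sum. By the triangle inequality and Fact A, one group forms a matrix $A_0$ with
$$\operatorname{detlb}(A_0)=\Omega(\gamma_2(M)/\Lambda^3).$$
Its row sums lie in $[s,2s)$ for some $1\le s\le p$.

If $\operatorname{detlb}(A_0)<T^{C_0}$, then $\gamma_2(M)\le T^{O(1)}$, and we use Corollary 4.3.

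Otherwise take the splitter from Proposition 5.3. Let $\pi$ equal $\lceil\ell/s\rceil$ on each column of $A_0$, and zero elsewhere. Since $\|z\|_1\le p^2$, all entries of $M_S(\pi+z^\pm)$ lie between $\ell$ and $2\ell+2p+p^2\le4\ell$. So Lemma 4.2 applies.

In both cases $\operatorname{loss}(M,\ell)\ge\gamma_2(M)/(T^{O(1)}\ell)$, which is the stated bound. The last assertion follows from Fact A. ∎

Known discrepancy estimates now give approximation thresholds for specific taxonomies.

**Corollary 5.5.** Suppose users have $k$ binary attributes, and the types are all $3^k$ conjunctions of attribute values. For $\ell\ge9^k$, the loss is $(2/\sqrt3)^{k+o(k)}/\ell$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* These types are the subcubes of $\{0,1\}^k$. They are not laminar for $k\ge2$, and their hereditary discrepancy is $(2/\sqrt3)^{k+o(k)}$ [13, Section 6.1]. Apply Theorem 5.4. ∎

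Each user here has $2^k$ types, so counting overlap alone would give the exponentially weaker upper bound $O(2^{k/2}/\ell)$.

## 6. Conclusions and Future Work

With disjoint categories, the exact algorithm of [1] extends to laminar taxonomies and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, to no others. For every other taxonomy, hereditary discrepancy determines the loss at large thresholds up to a subpolynomial factor.

We do not know whether that factor can be made polylogarithmic, or how far the condition $\ell\ge p^2$ can be relaxed. Some condition on $\ell$ is necessary, since the loss is always $O(1/\sqrt\ell)$. The lower bound for arbitrary taxonomies also uses zero thresholds to ignore some types, and it would be interesting to treat equal thresholds on all types. The corresponding question for a fixed system of overlapping item categories remains open as well.
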